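# Multi-Instance Dimensionality Reduction under Gaussian Within-Bag Noise: A Statistical-Query Threshold at Four Instances per Bag

Claude

*Autonomous unpublished manuscript*

We study multi-instance (MI) dimensionality reduction when each instance of a bag is a common object plus independent Gaussian noise of unknown covariance. The instance concept is an arbitrary function of an unknown $d$-dimensional projection of the $D$ features. The objects follow any distribution that has a density on this subspace. For bags with at least four instances, we find a matrix of within-bag moments whose range is exactly the relevant subspace. A spectral algorithm then recovers an orthonormal projection from $O(D^2\log D)$ bags. If the noise is independent across features and boundedly many features are relevant, $O(\log D)$ bags give a projection that is both exactly sparse and exactly orthonormal. The constants depend on the accuracy and on the low-dimensional problem, but not on $D$. The number four and the exponent two are both sharp for statistical query algorithms and low-degree tests. With at most three instances per bag, no fixed polynomial in $D$ suffices for such methods, even when $d=1$.

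## 1 Introduction

In multi-instance (MI) learning (Dietterich, Lathrop, & Lozano-Pérez, 1997), one object is described by a bag of several feature vectors, such as the shapes of one molecule. The learner sees a single label, which says whether any instance in the bag is positive. When there are many features, one first looks for a projection to a few dimensions that keeps the information about this label.

The bag structure is usually regarded as an obstacle to this task, because it hides the instance labels. We show that when the instances are Gaussian perturbations of a common object, it can make dimensionality reduction computationally easier than it is with labeled independent instances.

**1.1 Related Work on MI Learning.** When instances are independent, MI learning reduces to learning with one-sided label noise (Blum & Kalai, 1998). Under arbitrary dependence, learning rectangles is as hard as learning DNF formulas (Auer, Long, & Srinivasan, 1997), although the sample complexity remains small (Sabato & Tishby, 2012). Doran and Ray (2016) model each bag as a distribution over instances, and our model is of this kind. Goel and Klivans (2019) give algorithms for dependent bags labeled by margin halfspaces or shallow networks. Levien and GrandPre (2026) study the recovery of one planted direction from bags.

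MI dimensionality reduction has been approached through scatter matrices (Ping, Xu, Ren, Chi, & Shen, 2010; Chai, Ding, Chen, & Li, 2014) and through sparse orthonormal projections (Sun, Ng, & Zhou, 2010). For the latter model, Zhu, Liao, and Ng (2018) prove that cluster points of bounded augmented Lagrangian iterates are stationary. Stationarity does not say whether the relevant subspace has been found.

For single instances, moment methods need conditions on the design, such as elliptical symmetry (Li, 1991; Cook & Weisberg, 1991; Li, Zha, & Chiaromonte, 2005). Methods that avoid these conditions typically smooth in the ambient space (Xia, Tong, Li, & Zhu, 2002). Even for Gaussian data, statistical query methods need about $D^{k/2}$ samples, where $k$ depends on the concept and can be arbitrarily large (Damian, Pillaud-Vivien, Lee, & Bruna, 2024). The running time of smoothed learning under sub-Gaussian distributions also has a problem-dependent exponent (Chandrasekaran, Klivans, Kontonis, Meka, & Stavropoulos, 2024).

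The closest precedents use richer access to the concept. Bshouty, Mossel, O'Donnell, and Servedio (2005) learn DNF formulas from correlated pairs of uniform points, both labeled. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis (2024) find relevant subspaces under the Gaussian distribution by querying the concept. Both use a known input distribution and instance labels. We have neither.

**1.2 Motivation.** This letter asks when the sparse orthonormal projection sought by Zhu et al. (2018) can provably be computed from bag labels, without a model for the concept or for the distribution of objects.

The difference of two instances in a bag does not depend on the object. This is a classical way to remove nuisance parameters (see Neyman & Scott, 1948). In negative bags, the covariance of the difference is distorted along relevant directions only. However, the sign of the distortion varies with the object, so it can cancel on average. A second, disjoint pair measures the same distortion independently. The product of the two measurements estimates its square, which cannot cancel. We show that this square detects every relevant direction. We also show that with three instances, the signal can be made to cancel in all moments up to any given order.

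Section 2 gives the model, the algorithms, and their guarantees. Section 3 gives the lower bounds, and section 4 concludes. The proofs are in the appendixes.

## 2 Dimensionality Reduction

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $P_U$ is the orthogonal projector onto $U$. The letter $C$ denotes absolute constants.

**2.1 The Recovery Problem.** A bag consists of $r$ instances
$$x_j=z+\xi_j\in\mathbb R^D,\qquad j=1,\dots,r. \tag{2.1}$$
The unobserved object $z$ has an unknown distribution. The $\xi_j\sim N(0,\Sigma)$ are independent of each other and of $z$, with $\Sigma\succ0$ unknown. Different bags are independent.

A *concept* is a Borel function $g:\mathbb R^D\to[0,1]$, the probability that an instance is negative. The bag label $y\in\{0,1\}$ satisfies
$$\Pr(y=0\mid z,x_1,\dots,x_r)=\prod_{j=1}^r g(x_j). \tag{2.2}$$
For $g$ with values in $\{0,1\}$, this is the standard MI assumption.

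Call $v$ *irrelevant* if $g(\cdot+tv)=g$ almost everywhere for every $t$. The *relevant subspace* $U$ is the orthogonal complement of the irrelevant vectors. After a change on a null set, $g=g\circ P_U$. Let $d=\dim U\ge1$. Our basic assumption on the objects is the following.

**Assumption A.** The vector $P_Uz$ has a Lebesgue density on $U$.

The other coordinates of $z$ may depend on $P_Uz$ in any way.

The change of variables $x\mapsto\Sigma^{-1/2}x$ preserves the model and maps $U$ to $\Sigma^{1/2}U$. All subspaces, errors, and constants below refer to these whitened coordinates, in which $\Sigma=I$. The algorithms do not need to know them.

**2.2 The Algorithm.** Let $r\ge4$, and put
$$u=\frac{x_1-x_2}{\sqrt2},\qquad u'=\frac{x_3-x_4}{\sqrt2},\qquad H(u)=uu^T-I,$$
$$M=\mathbb E\big[(1-y)H(u)H(u')\big].$$
Let $G(z)=\mathbb E_\xi\, g(z+\xi)$, so that $\Pr(y=0\mid z)=G(z)^r$.

**Theorem 1.** *Let $r\ge4$. For every concept and every object distribution,*
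$$M=\mathbb E\Big[G(z)^r\,\big(\nabla^2\log G(z)\big)^2\Big]\succeq0. \tag{2.3}$$
*Under assumption A, the range of $M$ is exactly $U$.*

The proof is in appendix A. The matrix $\nabla^2\log G(z)+I$ is the covariance of the negative instances of the object $z$ (compare Hatsell & Nolte, 1971). Thus $M$ is an object-by-object version of the sliced average variance matrix of Cook and Weisberg (1991). It can be estimated even though no object is seen in more than one bag.

Let $\lambda$ be the $d$th largest eigenvalue of $M$. By equation 2.3, it depends only on $r$, on the restriction of $g$ to $U$, and on the law of $P_Uz$. Adding irrelevant features does not change it.

**Algorithm 1: Within-Bag Differences.**

**Input:** $2n$ bags and the dimension $d$.

**Step 1.** Form the differences $u_i,u_i'$ for each bag $i$.

**Step 2.** Set $T=\big(\frac1n\sum_{i>n}u_iu_i^T\big)^{-1/2}$.

**Step 3.** Let $\widehat M$ be the symmetric part of $\frac1n\sum_{i\le n}(1-y_i)H(Tu_i)H(Tu_i')$.

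**Step 4.** Let $W$ be spanned by eigenvectors for the $d$ largest eigenvalues of $\widehat M$.

**Output:** An orthonormal basis $A\in\mathbb R^{D\times d}$ of $V=TW$.

The cost is $O(nD^2+D^3)$ arithmetic operations.

**Theorem 2.** *Let $r\ge4$, let assumption A hold, and let $0<\varepsilon<1$. If*
$$n\ge \frac{C\,D^2\log(2D)}{\lambda^2\varepsilon^2},$$
*then $\|P_V-P_U\|\le\varepsilon$ with probability at least $0.99$.*

The constant $\lambda$ can be very small. The next result bounds it from below whenever the bag posterior varies faster than the object density.

**Proposition 1.** *Let $r\ge4$, and let $P_Uz$ have a positive $C^1$ density $p$ with finite Fisher information. Put $\pi=G^r$. For a unit vector $v\in U$, define*
$$\mathcal I(v)=\mathbb E\big[(\partial_v\pi)^2/\pi\big],\qquad \mathcal J(v)=\mathbb E\big[(\partial_v\log p)^2\big].$$
*Then $\sqrt{v^TMv}\ge(\mathcal I(v)-\mathcal J(v))/(2r)$.*

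For example, let $g$ be the parity of the signs of $d\ge16$ orthonormal linear features. Take $r=4$ and $P_Uz\sim N(0,R^2I_d)$ with $R\ge d$. Then $\lambda\ge(128R)^{-2}$, so the cost is polynomial in $D$, $R$, and $1/\varepsilon$ together.

For prediction, the dependence on $\lambda$ can be removed. Write $g_\sigma(x)=\mathbb E_\xi\, g(x+\sigma\xi)$ for the concept at resolution $\sigma$.

**Theorem 3.** *For all $d\ge1$, $r\ge4$, and $R,\sigma,\varepsilon>0$, there is a constant $K=K(d,r,R,\sigma,\varepsilon)$ with the following property. Let $g$ be any concept with $\dim U=d$. Suppose that $\mathbb E\,zz^T\preceq R^2I$ and that $P_Uz$ has a density bounded by $R$. If $n\ge KD^2\log(2D)$, then with probability at least $0.99$,*
$$\mathbb E_x\,|g_\sigma(x)-g_\sigma(P_Vx)|\le\varepsilon,$$
*where $x$ is a fresh instance.*

Suppose that $g$ takes values in $\{0,1\}$. Then the rule that calls a bag positive when some $g_\sigma(P_Vx_j)<1/2$ uses only the reduced bag. By Markov's inequality and a union bound, its error is at most $2r(\varepsilon+\mathbb E|g(x)-g_\sigma(x)|)$. The constant $K$ comes from a compactness argument and is not explicit.

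Theorems 2 and 3, proposition 1, and the example are proved in appendix A.

**2.3 Sparse Projections.** Let $J$ be the set of features $l$ whose coordinate vector $e_l$ is not irrelevant, and let $s=|J|$. When the noise is independent across features, $J$ can be found one feature at a time. Define
$$\kappa_l=\sup_{a,a'\in\mathbb R}\big|\operatorname{Cov}\big(y,\ \mathbf 1\{u_l\le a,\ u_l'\le a'\}\big)\big|,\qquad \kappa=\min_{l\in J}\kappa_l,$$
where $u_l$ and $u_l'$ are the $l$th coordinates of $u$ and $u'$.

**Algorithm 2: Sparse Within-Bag Differences.**

**Input:** $2n$ bags and the numbers $s$ and $d$.

**Step 1.** Keep the $s$ features with the largest empirical values of $\kappa_l$.

**Step 2.** Run algorithm 1 on these features.

**Output:** The resulting matrix, with zero rows for all other features.

**Theorem 4.** *Let $r\ge4$, and assume one of the following.*

*a. The noise is Gaussian, $\Sigma$ is diagonal, and assumption A holds.*

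*b. The noise, not necessarily Gaussian, has independent coordinates. Each has an even, bounded density with finite variance and a nowhere vanishing Fourier transform. The vector $z_J$ has full support in $\mathbb R^J$.*

*Then $\kappa_l>0$ if and only if $l\in J$. If $n\ge C\log(2D)/\kappa^2$, step 1 selects exactly $J$ with probability at least $0.99$.*

*In case a, suppose also that $n\ge Cs^2\log(2s)/(\lambda\varepsilon)^2$ with $0<\varepsilon<1$. Then with probability at least $0.98$, the output satisfies $A^TA=I_d$, vanishes outside the rows in $J$, and has $\|P_V-P_U\|\le\varepsilon$.*

The proof is in appendix B. The constant $\kappa$ depends only on the $s$ relevant features. In particular, step 1 detects features that act only through interactions, and it rejects irrelevant features however strongly they are correlated with relevant ones across objects.

## 3 Lower Bounds

A statistical query (SQ) algorithm (Kearns, 1998) chooses functions of a labeled bag with values in $[-1,1]$. An oracle returns their expectations up to a tolerance $\beta$, which models the accuracy available from about $\beta^{-2}$ bags. We also consider tests given by low-degree polynomials (see Kunisky, Wein, & Bandeira, 2019).

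Fix $\tau>0$, a set $\Omega\subset\mathbb R$, and a law $\nu$ on $\mathbb R$. For a unit vector $v$, let $\mathbb P_v$ be the model of equations 2.1 and 2.2 with $\Sigma=I$ and
$$g(x)=\mathbf 1_\Omega(v^Tx),\qquad z=\zeta v+\tau(I-vv^T)\gamma,$$
where $\zeta\sim\nu$ and $\gamma\sim N(0,I_D)$ are independent. Under the null law $\mathbb P_0$, we have $z\sim N(0,\tau^2I_D)$, and the label has the same mean but is independent of the bag.

**Theorem 5.** *Suppose that $r\le3$ and $k\ge1$ is arbitrary, or that $r\ge4$ and $k=3$. There exist $\tau,\chi>0$, a finite union of bounded intervals $\Omega$, and a law $\nu$ with a bounded, compactly supported density, all independent of $D$, such that the following hold for $v$ uniform on the sphere.*

*i. Fix $\eta>0$. There is an oracle of tolerance $D^{-(k+1)/4+\eta}$ against which every SQ algorithm that makes at most $\exp(D^{\eta/(k+1)})$ queries and outputs a subspace $V$ of dimension $o(D)$ has $\mathbb E|P_Vv|^2\to0$ as $D\to\infty$.*

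*ii. Let $f$ be a function of $n$ labeled bags that is a polynomial of degree at most $L\le D$ in the instances. Then*
$$\big|\mathbb E_v\mathbb E_{\mathbb P_v}f-\mathbb E_{\mathbb P_0}f\big|^2\le\Big[\big(1+\chi^2(L/D)^{(k+1)/2}\big)^n-1\Big]\operatorname{Var}_{\mathbb P_0}f .$$

The proof is in appendix C. Both parts place the barrier at $D^{(k+1)/2-o(1)}$ bags, taking $L=D^{o(1)}$ in part ii. For $r\ge4$, this matches the exponent in theorem 2. For $r\le3$, the exponent is unbounded, although $d=1$ and the objects satisfy the conditions of theorem 3 with $R$ independent of $D$. The case $r=1$ is ordinary supervised learning.

## 4 Conclusion

For bags of Gaussian perturbations of a common object, four instances allow the relevant subspace to be recovered from $O(D^2\log D)$ bags, for any concept and any object distribution satisfying assumption A. With three instances, SQ algorithms and low-degree tests admit no fixed polynomial bound.

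The lower bounds are limited to these two models of computation, and non-Gaussian noise is covered only for feature selection. It would be useful to treat noise whose covariance depends on the object, and to test the method on real bags.

## Appendix A: Analysis of Algorithm 1

The function $G$ is positive and real analytic, has bounded derivatives of every order, and depends only on $P_Uz$. Convolution with a density whose Fourier transform has no zeros is injective on $L^\infty$, by Wiener's Tauberian theorem. Hence $v$ is irrelevant if and only if $\partial_vG\equiv0$.

**Proof of Theorem 1.** Gaussian integration by parts gives
$$\mathbb E_\xi[g(z+\xi)\xi]=\nabla G,\qquad \mathbb E_\xi[g(z+\xi)H(\xi)]=\nabla^2G.$$
Since $2H(u)=H(\xi_1)+H(\xi_2)-\xi_1\xi_2^T-\xi_2\xi_1^T$, we obtain
$$N(z):=\mathbb E[g(x_1)g(x_2)H(u)\mid z]=G\nabla^2G-\nabla G\nabla G^T=G^2\nabla^2\log G. \tag{A.1}$$
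Given $z$, the pair $(x_1,x_2)$, the pair $(x_3,x_4)$, and the remaining instances are independent. By equation 2.2,
$$M=\mathbb E[G^{r-4}N^2], \tag{A.2}$$
which is equation 2.3. In the same way, for a unit vector $v$,
$$m(v):=\mathbb E\big[(1-y)((v^Tu)^2-1)((v^Tu')^2-1)\big]=\mathbb E\big[G^r(\partial_v^2\log G)^2\big]\le v^TMv. \tag{A.3}$$

If $v\perp U$, then $Nv\equiv0$, so $Mv=0$. Conversely, suppose $m(v)=0$. By assumption A, the analytic function $\partial_v^2\log G$ vanishes on a subset of $U$ of positive measure, and hence everywhere. So $\log G$ is affine on every line parallel to $v$. It is also at most zero, so it is constant on these lines. Therefore
$$m(v)=0\iff v\perp U. \tag{A.4}$$
Together with equation A.3, this gives $\ker M=U^\perp$. □

Write $N=B-G^2I$, where $B=\mathbb E[g(x_1)g(x_2)uu^T\mid z]$. Both $B$ and $G^2I$ lie between $0$ and $I$. Thus $\|N\|\le1$ and $\lambda\le\|M\|\le1$.

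Algorithm 1 is equivariant. If the data are multiplied by an invertible matrix $S$, the new matrix in step 2 equals $OTS^{-1}=S^{-T}TO^T$ for some orthogonal $O$. Then $\widehat M$ becomes $O\widehat MO^T$, and $V$ becomes $S^{-T}V$, just as $U$ becomes $S^{-T}U$. We may therefore analyze the algorithm with $\Sigma=I$.

We use the following inequality of Tropp (2016). For independent centered random $D\times D$ matrices $S_i$,
$$\Big(\mathbb E\big\|\textstyle\sum_iS_i\big\|^2\Big)^{1/2}\le C\sqrt{w\log(2D)}+C\log(2D)\Big(\mathbb E\max_i\|S_i\|^2\Big)^{1/2}, \tag{A.5}$$
where $w=\max\{\|\sum_i\mathbb ES_iS_i^T\|,\|\sum_i\mathbb ES_i^TS_i\|\}$.

**Lemma 1.** *If $n\ge CD^2$, then with probability at least $0.99$, both $\|\widehat M-M\|$ and $\|P_V-P_W\|$ are at most $\delta:=CD\sqrt{\log(2D)/n}$.*

**Proof of Lemma 1.** The sample covariance in step 2 has expected squared Frobenius error $D(D+1)/n$. So with probability at least $0.995$,
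$$\eta:=\|T-I\|\le CD/\sqrt n\le1/2.$$
Condition on such a $T$. Every unit vector of $W$ is within $\eta$ of $V=TW$. The two spaces have equal dimension, so $\|P_V-P_W\|\le\eta$.

Put $a=Tu$, $a'=Tu'$, and $Z=(1-y)H(a)H(a')$. As in equation A.2,
$$\mathbb EZ=\mathbb E\big[G^{r-4}(TBT-G^2I)^2\big].$$
Since $\|TBT-B\|\le3\eta$, we have $\|\mathbb EZ-M\|\le11\eta$.

The vectors $a,a'$ are independent centered Gaussians with covariance at most $\frac94I$. Hence $\mathbb EH(a)^2\preceq CD\,I$, and
$$\mathbb EZZ^T\preceq\mathbb E\big[H(a)H(a')^2H(a)\big]\preceq CD^2I.$$
The same bound holds for $\mathbb EZ^TZ$. Also,
$$\|Z\|\le|a^Ta'|\,|a|\,|a'|+|a|^2+|a'|^2+1,$$
so $(\mathbb E\|Z\|^8)^{1/8}\le CD^{3/2}$. Apply inequality A.5 to $n$ copies of $Z-\mathbb EZ$, bounding the maximum through the sum of eighth powers. The root mean square error of the average is at most
$$CD\sqrt{\log(2D)/n}+CD^{3/2}\log(2D)\,n^{-7/8}.$$
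For $n\ge D^2$, the second term is at most a constant times the first. Markov's inequality completes the proof, since taking the symmetric part does not increase the error. □

**Proof of Theorem 2.** Work on the event of lemma 1, with $\delta\le\lambda\varepsilon/3$. The eigenvalues of $\widehat M$ on $W$ are at least $\lambda-\delta$. By theorem 1,
$$(I-P_U)\widehat MP_W=(I-P_U)(\widehat M-M)P_W.$$
Therefore $\|P_W-P_U\|=\|(I-P_U)P_W\|\le\delta/(\lambda-\delta)\le2\delta/\lambda$. It follows that $\|P_V-P_U\|\le3\delta/\lambda\le\varepsilon$. □

**Proof of Proposition 1.** Integration by parts gives
$$r\,\mathbb E[\pi\,\partial_v^2\log G]=\mathbb E[\partial_v^2\pi]-\mathcal I=-\mathbb E[\partial_v\pi\,\partial_v\log p]-\mathcal I.$$
Since $\pi\le1$, the last expectation is at most $\sqrt{\mathcal I\mathcal J}\le(\mathcal I+\mathcal J)/2$ in absolute value. On the other hand, $|\mathbb E[\pi\,\partial_v^2\log G]|\le\sqrt{m(v)}$ by the Cauchy–Schwarz inequality. Now use equation A.3. □

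For the parity example, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $2G=1+\prod_{l\le d}(2\Phi(z_l)-1)$, up to the sign of the product. The quadratic form $\mathcal I$ is invariant under permutations of coordinates and under sign changes of two coordinates, so it is constant on unit vectors.

The reflection $z_1\mapsto-z_1$ exchanges $G$ and $1-G$, and the average of $G^2$ and $(1-G)^2$ is at least $1/4$. Hence
$$\mathcal I=16\,\mathbb E[G^2(\partial_1G)^2]\ge4\,\mathbb E\phi(z_1)^2\,\big(\mathbb E(2\Phi(z_1)-1)^2\big)^{d-1}\ge\frac{4}{11R}\Big(1-\frac1R\Big)^{d-1}\ge\frac1{8R}.$$
Here we used $\int\Phi(1-\Phi)<0.57$ and the bound $0.4/R$ on the density of $z_1$. Since $\mathcal J=R^{-2}\le1/(16R)$, proposition 1 gives $\lambda\ge(128R)^{-2}$.

**Proof of Theorem 3.** We first claim that for every $L>0$ there is $\theta=\theta(d,r,R,\sigma,\varepsilon,L)>0$ such that
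$$|g_\sigma(w)-g_\sigma(w-v)|\le\varepsilon/2\quad\text{if } w,v\in U,\ \ |w|,|v|\le L,\ \ v^TMv\le\theta. \tag{A.6}$$

Identify $U$ with $\mathbb R^d$, and suppose the claim is false. Then there are concepts $g_i$, admissible object laws $\nu_i$, and vectors $w_i,v_i$ that violate the inequality, with $v_i^TM_iv_i\to0$. Along a subsequence, $g_i\to g$ weak-* in $L^\infty$, $w_i\to w$, $v_i\to v$, and, by tightness, $\nu_i\to\nu$ weakly. The law $\nu$ again has a density bounded by $R$.

The Gaussian smoothings of $g_i$ and their derivatives are uniformly bounded and converge locally uniformly. Equation A.2 therefore gives $\int G^{r-4}|Nv|^2\,d\nu=0$ for the limit. Either $g=0$, or the argument for equation A.4 shows that $v$ is irrelevant for $g$. In both cases $g_\sigma(w)=g_\sigma(w-v)$, a contradiction.

Now work on the event of lemma 1, and let $Q=I-P_V$. Since $M$ has rank $d$, the eigenvalues of $\widehat M$ on $W^\perp$ are at most $\delta$. Thus $\|(I-P_W)M(I-P_W)\|\le2\delta$, and $\|QMQ\|\le4\delta$.

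For a fresh instance $x$, put $w=P_Ux$ and $v=P_UQx$. Then $g_\sigma(x)=g_\sigma(w)$ and $g_\sigma(P_Vx)=g_\sigma(w-v)$. Since $\mathbb E\,xx^T\preceq(R^2+1)I$,
$$\mathbb E|w|^2,\ \mathbb E|v|^2\le d(R^2+1),\qquad \mathbb E\,v^TMv\le4d(R^2+1)\delta.$$
Choose $L$ large, and then choose $K$ so that $\delta$ is small enough for the conditions in equation A.6 to fail with probability at most $\varepsilon/2$. As $0\le g_\sigma\le1$, the result follows. □

## Appendix B: Analysis of Algorithm 2

**Proof of Theorem 4.** Quadrants determine measures on $\mathbb R^2$. So $\kappa_l=0$ if and only if $y$ is independent of $(u_l,u_l')$. If $l\notin J$, then $y$ is independent of the noise in feature $l$, and $\kappa_l=0$.

Let $l\in J$. In case a, whitening only rescales the features, and $m(e_l)>0$ by equation A.4. Independence would give $m(e_l)=0$, so $\kappa_l>0$.

In case b, suppose that $\kappa_l=0$. Let $p$ be the noise density of feature $l$, and let $\xi^{(l)}$ be the $l$th coordinate of $\xi$. For $a\in\mathbb R$, the variable $\psi(u_l)=\cos(\sqrt2\,au_l)-|\hat p(a)|^2$ has mean zero. Factoring as in equation A.2 gives
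$$0=\mathbb E[(1-y)\psi(u_l)\psi(u_l')]=\mathbb E\big[G^{r-4}F_a^2\big],$$
where
$$F_a(z)=\big|\mathbb E_\xi[g(z+\xi)e^{ia\xi^{(l)}}]\big|^2-G(z)^2|\hat p(a)|^2 .$$
The functions $G$ and $F_a$ are continuous and depend only on $z_J$, and $F_a=0$ wherever $G=0$. Full support gives $F_a\equiv0$ for every $a$.

Fix the coordinates of $z$ other than $l$. Let $h(t)$ be the average of $g$ over the noise in these coordinates when feature $l$ equals $t$. Along this line, $G=h*p$. Integrating $F_a=0$ over $a$ and using Plancherel's identity, we get
$$h^2*q=(h*p)^2,\qquad q=p^2\big/\textstyle\int p^2.$$
Consequently,
$$\operatorname{Var}h(t+\xi^{(l)})=\big(h^2*(p-q)\big)(t). \tag{B.1}$$

The densities $p$ and $q$ have mean zero and finite variance. So $\Gamma(t)=\int(t-t')_+(p-q)(t')\,dt'$ is integrable, and $\Gamma''=p-q$. By equation B.1, the bounded function $h^2*\Gamma$ is convex, and hence constant. Thus the variance in equation B.1 vanishes for every $t$.

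It follows that $h$ equals $(h*p)(t)$ almost everywhere on $t+\{p>0\}$. Nearby translates of $\{p>0\}$ overlap in positive measure, so $h*p$ is constant. Therefore $G$ does not depend on feature $l$. By Wiener's theorem, neither does $g$. This contradicts $l\in J$.

Finally, quadrants have bounded VC dimension. The uniform deviation bound for VC classes and the bounded differences inequality (Devroye & Lugosi, 2001) show that each empirical $\kappa_l$ has error at most $C\sqrt{\log(2D)/n}$, with probability at least $1-0.01/D$. If all errors are below $\kappa/2$, step 1 selects $J$. In case a, the features in $J$ satisfy the model of section 2.1 in dimension $s$, with the same $\lambda$. Theorem 2 and a union bound finish the proof. □

## Appendix C: Proof of the Lower Bounds

We hide a moment-matching distribution along a random direction, following Diakonikolas, Kane, and Stewart (2017). The passage from matched moments to lower bounds is standard (Feldman, Grigorescu, Reyzin, Vempala, & Xiao, 2017; Kunisky et al., 2019). The new difficulty is that the label must have the product form of equation 2.2. The next lemma is where the bag size enters. Here $\xi\sim N(0,I_r)$, and $\mathbf 1=(1,\dots,1)^T$.

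**Lemma 2.** *Let $\Psi$ be a symmetric polynomial on $\mathbb R^r$ that is invariant under translation along $\mathbf 1$. Suppose that $\mathbb E\Psi(\xi)=0$ and that $\mathbb E[\Psi(\xi)\prod_jh(\xi_j)]\ge0$ for every Borel $h:\mathbb R\to[0,1]$. If $r\le3$ or $\deg\Psi\le3$, then $\Psi=0$.*

**Proof of Lemma 2.** The case $r=1$ is trivial. The polynomial $\widetilde\Psi(t)=\mathbb E\Psi(t+\xi)$ has the same invariances and the same leading part as $\Psi$, and $\widetilde\Psi(0)=0$. It suffices to show that $\widetilde\Psi=0$.

Take $h=(1+\epsilon f)/2$, with $f$ bounded and $\epsilon$ small of either sign. Expansion in $\epsilon$ gives
$$\mathbb E[\Psi(\xi)f(\xi_1)]=0,\qquad \mathbb E[\Psi(\xi)f(\xi_1)f(\xi_2)]\ge0.$$
By truncation, these relations extend to linear combinations of the functions $x\mapsto e^{tx-t^2/2}$. Multiplying by such a function shifts a standard normal variable by $t$. Therefore
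$$\widetilde\Psi(t,0,\dots,0)=0\quad\text{for all }t\in\mathbb R, \tag{C.1}$$
and $\mathcal K(t,t')=\widetilde\Psi(t,t',0,\dots,0)$ is a positive semidefinite kernel.

For $r=2$, equation C.1 and translation invariance give $\widetilde\Psi=0$.

For $r=3$, shifting two instances is the same as shifting the third in the opposite direction:
$$\mathcal K(t,t)=\widetilde\Psi(t,t,0)=\widetilde\Psi(0,0,-t)=0.$$
A positive semidefinite kernel with zero diagonal vanishes. So $\widetilde\Psi(t_1,t_2,t_3)=\mathcal K(t_1-t_3,t_2-t_3)=0$.

For $r\ge4$ and degree at most 3, the invariances force $\widetilde\Psi=c_2\sum_j(t_j-\bar t)^2+c_3\sum_j(t_j-\bar t)^3$, where $\bar t$ is the mean of the $t_j$. Equation C.1 reads $c_2t^2+c_3(1-2/r)t^3\equiv0$, so $c_2=c_3=0$. □

**Lemma 3.** *Let $r,k$ be as in theorem 5. There are $\tau,\Omega,\nu$ of the stated form with the following property. Let $t=\zeta\mathbf 1+\xi$ with $\zeta\sim\nu$ independent of $\xi$, and let $1-y=\prod_j\mathbf 1_\Omega(t_j)$. Then both labels have positive probability. Given either label, $t$ has the same moments up to order $k$ as $N(0,I+\tau^2\mathbf 1\mathbf 1^T)$.*

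**Proof of Lemma 3.** Put $\omega^2=\tau^2+1/r$, and use the coordinates $a=\bar t/\omega$ and $b=t-\bar t\,\mathbf 1$. Under the Gaussian law, $a$ and $b$ are independent standard Gaussians on $\mathbb R$ and $\mathbf 1^\perp$. For any $\nu$, the vector $b=\xi-\bar\xi\,\mathbf 1$ has the same law and is independent of $a$.

Let $\mathcal Q$ be the space of polynomials $q(a,b)$ of degree at most $k$ that are symmetric in $b$ and have Gaussian mean zero. Let $\mathcal A\subset\mathcal Q$ consist of those depending only on $a$. Neither space depends on $\tau$. It suffices to arrange that
$$\mathbb E\,p(a)+\mathbb E[(1-y)q(a,b)]=0\quad\text{for all }(p,q)\in\mathcal A\times\mathcal Q. \tag{C.2}$$
Indeed, integrating out $b$ then gives $\mathbb Eq=0$, and hence $\mathbb E[yq]=0$. Nonsymmetric polynomials are handled by exchangeability.

For $s\in\mathbb R$ and Borel $h:\mathbb R\to[0,1]$, define a linear functional on $\mathcal A\times\mathcal Q$ by
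$$\Lambda_{s,h}(p,q)=p(s)+\mathbb E\Big[q(s,\xi-\bar\xi\,\mathbf 1)\prod_jh(\xi_j)\Big].$$
We claim that zero is an interior point of the convex hull of these functionals. Otherwise, some $(p,q)\ne0$ satisfies $\Lambda_{s,h}(p,q)\ge0$ for all $s$ and $h$. Taking $h=0$ gives $p\ge0$, so $p=0$ because its mean is zero. Taking $h=1$ gives in the same way that $\mathbb E_b\,q(s,b)=0$ for all $s$. Lemma 2, applied for each $s$, now gives $q=0$. This contradiction proves the claim.

Hence finitely many $\Lambda_{s_i,h_i}$ have zero in the interior of their convex hull. This property survives small perturbations. Each functional depends continuously on $s$ and on finitely many Gaussian moments of $h$. Indicators of finite unions of bounded intervals are weak-* dense among $[0,1]$-valued functions. So we may take the $s_i$ distinct and $h_i=\mathbf 1_{\Omega_i}$, with each $\Omega_i$ such a union.

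Set $\Omega=\bigcup_i(\omega s_i+\Omega_i)$, and let $\nu_i$ be uniform on $[\omega s_i-1/\omega,\ \omega s_i+1/\omega]$. Let $\zeta\sim\nu_i$ and $\tau\to\infty$. Then $a\to s_i$ and $\mathbf 1_\Omega(\zeta+\xi_j)\to\mathbf 1_{\Omega_i}(\xi_j)$ almost surely. By dominated convergence, the left side of equation C.2 tends to $\Lambda_{s_i,h_i}(p,q)$. For large $\tau$, some mixture $\nu$ of the $\nu_i$ therefore satisfies equation C.2.

Some $\Omega_i$ has positive length, since the functionals span the dual space. As $\Omega$ is bounded, both labels have positive probability. □

**Proof of Theorem 5.** Take $\tau,\Omega,\nu$ from lemma 3, and put
$$X=[x_1,\dots,x_r]\,(I+\tau^2\mathbf 1\mathbf 1^T)^{-1/2}.$$
Under $\mathbb P_0$, this matrix has independent standard normal entries. The ratio $\ell_v=d\mathbb P_v/d\mathbb P_0$ has the form $\ell(X^Tv,y)$, where $\ell$ does not depend on $v$ or $D$. It is bounded, because $\zeta$ is bounded and $\tau>0$. Put $\chi^2=\mathbb E_{\mathbb P_0}(\ell_v-1)^2$.

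By lemma 3, the Hermite expansion of $\ell(\cdot,y)-1$ starts in degree $k+1$ or higher for each $y$. With $\rho=v^Tv'$, Mehler's formula gives
$$\mathbb E_{\mathbb P_0}[(\ell_v-1)(\ell_{v'}-1)]=\sum_{m>k}c_m\rho^m,\qquad c_m\ge0,\quad\sum_mc_m=\chi^2. \tag{C.3}$$

i. Put $c=\eta/(k+1)$, $\theta=D^{-1/2+c}$, and $\beta=2\chi\theta^{(k+1)/2}$. For large $D$, $\beta$ is below the stated tolerance. For a query $\varphi$, let $S$ be the set of $v$ with $\mathbb E_{\mathbb P_v}\varphi-\mathbb E_{\mathbb P_0}\varphi>\beta$, and let $\mu$ be its measure.

For fixed $v$ and uniform $v'$, we have $\Pr(|\rho|>\theta)\le2e^{-D\theta^2/2}$. The Cauchy–Schwarz inequality and equation C.3 give
$$\beta^2\mu^2\le\Big\|\int_S(\ell_v-1)\,dv\Big\|_{L^2(\mathbb P_0)}^2\le\chi^2\big(\mu^2\theta^{k+1}+2\mu e^{-D^{2c}/2}\big).$$
Thus $\mu\le\theta^{-(k+1)}e^{-D^{2c}/2}$. The same holds for $-\varphi$.

Let the oracle answer $\mathbb E_{\mathbb P_0}\varphi$ whenever this is allowed. Fix the algorithm's randomness, and consider the run in which it receives only these answers. By a union bound over its at most $\exp(D^c)$ queries, this is the actual run for all $v$ outside a set of measure $o(1)$. Its output $V_0$ is independent of $v$, so $\mathbb E|P_{V_0}v|^2=\dim V_0/D\to0$.

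ii. Write $(1+\sum_{m>k}c_m\rho^m)^n=\sum_mb_m\rho^m$, where $b_m\ge0$. Project the likelihood ratio of $n$ bags, averaged over $v$, onto functions of degree at most $L$ in the instances. By equation C.3, applied degree by degree, the projection has squared norm $\sum_{m\le L}b_m\mathbb E\rho^m$, where $v$ and $v'$ are independent and uniform.

For $m\le L$, we have $0\le\mathbb E\rho^m\le(L/D)^{m/2}$. The squared norm is therefore at most $(1+\chi^2(L/D)^{(k+1)/2})^n$. Subtract the constant term and apply the Cauchy–Schwarz inequality. □
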